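# Coefficient Growth in Rescaled Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** At every iteration, Rescaled Matching Pursuit (RMP) multiplies all its coefficients by a common factor. We ask what these multiplications do to the recovered signal when the algorithm runs without a sparsity-based stopping rule. For a normalized dictionary and a target with $\|f\|_{\mathcal A_1}\le X\|f\|$, $X>1$, we prove that the output after $m$ iterations has $\ell_1$ norm at most $C(X)m^{X^2/(1+X^2)}\|f\|$. For every $X>1$, this order is attained by a 2-sparse target in a suitable countable dictionary. The restricted isometry property does not prevent divergence. For every $\delta\in(0,1)$ and every positive integer $L$, we construct a sparsity level $k$, a countable dictionary with restricted isometry parameters $(Lk,\delta)$, and a $k$-sparse signal for which the output grows polynomially when ties are resolved by the smallest index. In these examples, the residual tends to zero.

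**Keywords:** rescaled matching pursuit; coefficient growth; greedy algorithm; sparse signal; restricted isometry property

**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

In compressed sensing, one observes $f=\Phi x$ and looks for the sparse vector $x$. A greedy algorithm produces estimates $x_m$ by making the residual $f-\Phi x_m$ small. Since the object of interest is $x$, one also needs to control the estimates themselves.

Let $H$ be a real Hilbert space. A dictionary $\mathcal D=\{\varphi_i\}$ is a family of unit vectors, called atoms, with dense span in $H$. We write $\Phi x=\sum_i x(i)\varphi_i$ and call $x$ a $k$-sparse vector if it has at most $k$ nonzero entries. The norm $\|f\|_{\mathcal A_1}$ is the infimum of all $M>0$ such that $f/M$ belongs to the closed convex hull of $\pm\mathcal D$. Thus, $\|\Phi x\|_{\mathcal A_1}\le\|x\|_1$.

**Definition 1** ([1])**.** A dictionary has the restricted isometry property (RIP) with parameters $(K,\delta)$ if, for all $K$-sparse $x$,
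$$(1-\delta)\|x\|_2^2\le\|\Phi x\|^2\le(1+\delta)\|x\|_2^2.$$

Basis pursuit recovers every $k$-sparse signal under the RIP of order $2k$ with $\delta<1/\sqrt2$ (see [2]). Orthogonal Matching Pursuit (OMP) does so in $30k$ iterations under the RIP of order $31k$ with $\delta<1/3$ (see [3]). Li and Ye [4] proposed the RMP as a cheaper alternative. It is based on Petrova's Rescaled Pure Greedy Algorithm [5], which follows each step of the Pure Greedy Algorithm (PGA) by an optimal rescaling. Its approximants $f_m=\Phi x_m$ satisfy the following estimate.

**Theorem 1** ([5])**.** *If $\|f\|_{\mathcal A_1}<\infty$, then $\|f-f_m\|\le\|f\|_{\mathcal A_1}(m+1)^{-1/2}$ for all $m$.*

Under the RIP, the residual is bounded in [4] for every $m$. The signal error is bounded there only at the moment when $k$ distinct atoms have been selected. The output formula in [4] contains products of rescaling factors, and these factors can exceed one. This suggests our question: *how large can the output of the RMP become while its residual tends to zero?*

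Several facts are known for other greedy algorithms. The relaxed greedy algorithm of [6] forms convex combinations, so its coefficients are bounded in $\ell_1$. For the PGA, the rate $m^{-1/6}$ of [6] and the Cauchy–Schwarz inequality give $\|x_m\|_1\le Cm^{1/3}\|f\|_{\mathcal A_1}$. Livshits [7] showed that the PGA iterates stay bounded in $\mathcal A_1$ when the cumulative coherence is below $1/3$. Siegel and Xu [8] showed that the iterates of the orthogonal greedy algorithm admit no general bound in this norm. Work on weak versions of the rescaled algorithm, such as [9,10], concerns the approximation error. We know of no earlier determination of its coefficient growth.

In Section 2, we recall the RMP and derive some identities. In Section 3, we bound the coefficients by a power of $m$ whose exponent depends on $\|f\|_{\mathcal A_1}/\|f\|$. In Section 4, we prove that this bound is sharp. In Section 5, we show that the output can diverge under the RIP. Section 6 contains our conclusions.

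## 2. Rescaled Matching Pursuit and Its Coefficients

We use the iteration of [4,5], without the rule that stops it at $k$ distinct atoms. As usual, we assume that the maximum in Step 2 exists. It does in all our examples.

**Rescaled Matching Pursuit (RMP)**

**Step 1:** Put $x_0=0$, $f_0=0$, and $r_0=f$.

**Step 2:** For $m\ge1$, choose $i_m$ maximizing $|\langle r_{m-1},\varphi_i\rangle|$, and put
$$\theta_m=\langle r_{m-1},\varphi_{i_m}\rangle,\qquad \widehat f_m=f_{m-1}+\theta_m\varphi_{i_m},\qquad s_m=\frac{\langle f,\widehat f_m\rangle}{\|\widehat f_m\|^2},$$
$$f_m=s_m\widehat f_m,\qquad r_m=f-f_m.$$

**Output:** After $m$ iterations, the estimate of the signal is
$$x_m(i)=\sum_{j\le m,\ i_j=i}\theta_j\prod_{t=j}^m s_t.\tag{1}$$

If a residual vanishes, all later steps have $\theta_t=0$ and $s_t=1$. We call $\langle r,\varphi\rangle$ the correlation of $\varphi$ with $r$.

In the lemmas and proofs of this section and the next, we assume $\|f\|=1$ and $\|f\|_{\mathcal A_1}\le X$, and $C$ denotes constants depending only on $X$. We consider only iterations with $r_{t-1}\ne0$. We absorb a sign into the selected atom, call the result $\phi_t$, and so assume $\theta_t>0$. Put
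$$E_t=\|r_t\|^2,\quad F_t=1-E_t,\quad d_t=E_{t-1}-E_t,$$
$$\lambda_t=\frac{d_t}{E_{t-1}},\qquad \sigma_t=1-\frac1{s_t},\qquad X_{t-1}=\frac{E_{t-1}}{\theta_t}.$$

**Lemma 1.** *We have $X_{t-1}\le X$, $F_t\ge X^{-2}$, and $1/2<s_t\le2X^2$ for $t\ge1$. Moreover,*
$$d_t=\theta_t^2+\sigma_t^2F_t,\tag{2}$$
$$\theta_t+|\sigma_t|\le C\lambda_t,\qquad \sum_{t>v}|\sigma_t|\sqrt{E_t}\le C\sqrt{E_v},\qquad \sum_t|\log s_t-\sigma_t|\le C.\tag{3}$$

**Proof.** Since $r_t\perp f_t$, we have $F_t=\|f_t\|^2$ and $E_{t-1}=\langle r_{t-1},f\rangle\le X\theta_t$. In particular, $F_t\ge F_1=\theta_1^2\ge X^{-2}$.

The inequality $\|f-\widehat f_t\|\le\sqrt{E_1}<1$ gives both $s_t>1/2$ and $\|\widehat f_t\|\ge F_1/2$. Hence, $s_t\le2X^2$. Taking norms in $r_{t-1}-\theta_t\phi_t=r_t+\sigma_tf_t$ proves (2).

By (2), both $\theta_t$ and $2|\sigma_t|\sqrt{F_t}$ are at most $d_t/\theta_t=X_{t-1}\lambda_t$. Also, $\lambda_t\sqrt{E_t}\le2(\sqrt{E_{t-1}}-\sqrt{E_t})$ and $|\log s_t-\sigma_t|\le C\sigma_t^2\le Cd_t$. These estimates give (3). $\square$

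## 3. Upper Bound for the Coefficients

**Theorem 2.** *Let $X>1$ and $\gamma=X^2/(1+X^2)$. There is a constant $C=C(X)$ such that, for every dictionary, every $f\neq0$ with $\|f\|_{\mathcal A_1}\le X\|f\|$, every run of the RMP, and every $m\ge1$,*
$$C^{-1}m^{-\gamma}\le\prod_{t=1}^m s_t\le Cm^\gamma,\qquad \|x_m\|_1\le Cm^\gamma\|f\|.$$

We use two lemmas. The first tests a sequence of rescalings against an earlier residual.

**Lemma 2.** *If $u\le v<w$, then*
$$X_u\Big|\sum_{v<t\le w}\sigma_t\Big|\le\sum_{v<t\le w}\theta_t+C\sqrt{E_v/E_u}.$$

**Proof.** Summing $r_{t-1}-r_t=\theta_t\phi_t+\sigma_t(f-r_t)$ over $v<t\le w$, we obtain
$$\Big(\sum\sigma_t\Big)f=-\sum\theta_t\phi_t+\Big(r_v-r_w+\sum\sigma_tr_t\Big).$$
By (3), the last bracket has norm at most $C\sqrt{E_v}$. Now take the inner product with $r_u/\theta_{u+1}$. This vector has norm $X_u/\sqrt{E_u}$, inner product $X_u$ with $f$, and inner product of modulus at most one with every atom. $\square$

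**Lemma 3.** *For $0\le l<m$,*
$$\Big|\sum_{l<t\le m}\log s_t\Big|\le\gamma\sum_{l<t\le m}\lambda_t+C.$$

**Proof.** Put $q=(X^2-1)/(X^2+1)$ and $Y_j=X(1-q^j)$, so that $Y_{j+1}=qY_j+(1-q)X$. From (2) and $(|\sigma_t|\sqrt{F_t}-\theta_t/X)^2\ge0$, we get
$$\gamma X_{t-1}\lambda_t\ge q\theta_t+(1-q)X|\sigma_t|\sqrt{F_t}.\tag{4}$$

Let $u_j$ be the first $u\in[l,m)$ with $X_u\ge Y_j$. Let $v_j$ be the first $v\in[u_j,m]$ with $E_v\le4^{-j}E_{u_j}$. In either definition, take $m$ if there is no such index. Both sequences are nondecreasing, $v_0=l$, and $v_j=m$ for large $j$. Thus, the intervals $I_j=(v_j,v_{j+1}]$ partition $(l,m]$.

Suppose that $I_j$ is nonempty, and put $\Sigma_j=|\sum_{I_j}\sigma_t|$. Lemma 2 gives
$$\sum_{I_j}\theta_t\ge Y_j\Sigma_j-C2^{-j}.$$
Since $1-\sqrt{F_t}\le\sqrt{E_t}$ and $E_{v_j}\le4^{-j}$, estimate (3) gives
$$\sum_{I_j}|\sigma_t|\sqrt{F_t}\ge\Sigma_j-C2^{-j}.$$
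Summing (4), we therefore have
$$Y_{j+1}\Sigma_j\le\gamma\sum_{I_j}X_{t-1}\lambda_t+C2^{-j}.$$

If $l<t\le u_{j+1}$, then $X_{t-1}<Y_{j+1}$. For the other $t\in I_j$, we use $X_{t-1}\le Y_{j+1}+Xq^{j+1}$. Their $\lambda_t$ sum to at most $1+(j+1)\log4$, because $\lambda_t\le\min\{1,\log(E_{t-1}/E_t)\}$. As $Y_{j+1}\ge Y_1>0$, it follows that
$$\Sigma_j\le\gamma\sum_{I_j}\lambda_t+C\big(2^{-j}+(j+1)q^j\big).$$
Sum over $j$ and apply the last estimate in (3). $\square$

**Proof of Theorem 2:** We may assume that $r_{m-1}\ne0$. Let $n\le m$ be the first index with $E_n\le1/m$, or let $n=m$ if there is none. Then $\sum_{t\le n}\lambda_t\le1+\log m$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{n<t\le m}(\theta_t+|\sigma_t|)\le C.\tag{5}$$
Lemma 3, (3), and (5) give the bounds for the product.

By (1), (3), and Lemma 3,
$$\|x_n\|_1\le C\sum_{j=1}^n\lambda_je^{\gamma(\lambda_j+\dots+\lambda_n)}\le Ce^{\gamma(\lambda_1+\dots+\lambda_n)}\le Cm^\gamma.$$
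Here, we compared the sum with an integral, using $\lambda_j\le1$. Finally, (5) gives $\|x_m\|_1\le C(\|x_n\|_1+1)$. $\square$

## 4. Sharpness of the Upper Bound

**Theorem 3.** *Let $X>1$ and $\gamma=X^2/(1+X^2)$. There are a countable dictionary, a 2-sparse signal $x$, and a constant $c_0>0$ such that $f=\Phi x$ satisfies $\|f\|=1$ and $\|f\|_{\mathcal A_1}=\|x\|_1=X$, the RMP encounters no ties, and*
$$\prod_{t=1}^m s_t\ge c_0m^\gamma,\qquad \|x_m\|_\infty\ge c_0m^\gamma\qquad(m\ge1).$$
*For $X=\sqrt k$ with an integer $k\ge2$, one may instead take $x$ to have $k$ equal entries on orthonormal atoms. The exponent is then $k/(k+1)$.*

We prescribe the residuals first and obtain the atoms from them. This approach is used for lower bounds on the PGA, for example by Klusowski and Siegel [11]. Two-term targets with slow greedy convergence go back to [6].

The next lemma continues a given run of the RMP. Let
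$$0<c\le b<1,\qquad a=\frac1{b^2(1+c^2)},\qquad\beta=abc<1.$$
Let $f,r$ lie in a finite-dimensional space $H_0$, with $\|f\|=1$ and $\langle r,f\rangle=\|r\|^2=E\in(0,1)$. Put
$$T=a/E,\qquad h=r/E,\qquad v=(h-f)/(1-E).$$
We label time by $t=T,T+1,\dots$, where $T$ need not be an integer. Let $e_t$, $t>T$, be orthonormal vectors orthogonal to $H_0$. The terms $o(1)$ below refer to $E\to0$. They are uniform in $t$ and on compact sets of admissible pairs $(b,c)$, as is the required smallness of $E$.

**Lemma 4.** *For sufficiently small $E$, there are vectors $r_t$, with $r_T=r$, and unit vectors $\varphi_t$, $t>T$, having the following properties.*

*(i) An RMP iteration with residual $r_{t-1}$ and atom $\varphi_t$ produces $r_t$. We have $\theta_t>b\|r_{t-1}\|^2$ and $\theta_t>|\langle r_{t-1},\varphi_{t'}\rangle|$ for $t'\ne t$. Moreover,*
$$P_t:=\prod_{T<j\le t}s_j=(1+o(1))(t/T)^\beta.$$

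*(ii) The projection of $r_t/\|r_t\|^2$ onto $H_0$ is $h+Q_tv$, where $0\le Q_t\le bc+o(1)$.*

*(iii) We have $\|\varphi_t+cf+\sqrt{1-c^2}\,e_t\|=o(1)$. The projection of $\varphi_t$ onto $H_0$ is $-A_tf+B_th+B_t'v$, where*
$$0\le A_t\le c,\quad 0\le B_t\le\big((1+\beta)(1+c^2)+o(1)\big)bE,\quad |B_t'|\le(4bc+o(1))bE.$$

**Proof.** *The scalars.* Put $E_t=a/t$, $d_t=E_{t-1}-E_t$, and $\theta_t=bE_{t-1}(1+1/t)$. Then
$$d_t/\theta_t^2=(1+c^2)(1-1/t)(1+1/t)^{-2}.$$
For large $T$, we can therefore define $\sigma_t\in(0,1)$ by
$$d_t=\theta_t^2+\sigma_t^2(1-E_t).\tag{6}$$
Since $ac^2\le1$, we have $\sigma_t\le c\theta_t$. Also, $\sigma_t=\beta/t+O(t^{-2})$. Thus, $s_t=1/(1-\sigma_t)$ gives the asserted formula for $P_t$.

Define
$$\alpha_t=\frac{d_t-s_t\theta_t^2}{E_tP_{t-1}}=\frac{\beta bc+O(1/t)}{tP_{t-1}}>0,\qquad Q(u,t)=\sum_{u<j\le t}\alpha_j.$$
Comparison with an integral gives
$$0\le P_uQ(u,t)\le bc+O(1/T).\tag{7}$$

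*The residuals.* Starting from $h_T=h$ and $v_T=v$, put
$$h_t=h_{t-1}+\alpha_tv_{t-1}+p_te_t,\qquad v_t=v_{t-1}+q_te_t.$$
Then $\langle h_t,f\rangle=1$ and $\langle v_t,f\rangle=0$. We choose $p_t>0$ and $q_t$ so as to preserve
$$\|h_t\|^2=t/a,\qquad\langle v_t,h_t\rangle=tP_t/a,\tag{8}$$
which hold at $t=T$.

To see that this is possible, let $V_t=a\|v_t\|^2/(tP_t^2)$ and $V_*=(1+\beta)/(\beta bc)>2$. Initially, $V_T=1/(1-E)<2$. If $V_{t-1}\le V_*$, the equations (8) require
$$p_t^2=\frac1a-\frac{2\alpha_t(t-1)P_{t-1}}a-\alpha_t^2\|v_{t-1}\|^2=b^2(1-c^2)+O(1/t),$$
$$p_tq_t=\frac{tP_t-(t-1)P_{t-1}}a-\alpha_t\|v_{t-1}\|^2=\frac{P_{t-1}}a\big(1+\beta-\beta bcV_{t-1}+O(1/t)\big).$$
They can be solved, and they yield
$$V_t-V_{t-1}=\frac1t\Big[\frac{1+c^2}{1-c^2}(1+\beta-\beta bcV_{t-1})^2-(1+2\beta)V_{t-1}\Big]+O(t^{-2}).$$
The bracket is bounded on $[0,V_*]$ and strictly negative at $V_*$. Hence, $V_t\le V_*$ for large $T$, and the induction continues.

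Put $r_t=E_th_t$ and $f_t=f-r_t$. Then $\|r_t\|^2=E_t$ and $r_t\perp f_t$. Property (ii) holds with $Q_t=Q(T,t)$. For $u\le t$, the construction gives
$$\langle r_u,v_t\rangle=P_u,\qquad\langle r_u,h_t\rangle=1+P_uQ(u,t).\tag{9}$$

*The atoms.* Define $\varphi_t$ by
$$\theta_t\varphi_t=(1-\sigma_t)f_t-f_{t-1}.\tag{10}$$
By (9), $\langle r_{t-1},r_t\rangle=E_{t-1}-s_t\theta_t^2$. Hence, $\langle r_{t-1},\varphi_t\rangle=\theta_t$. Taking norms in $r_{t-1}-\theta_t\varphi_t=r_t+\sigma_tf_t$ and using (6), we find that $\|\varphi_t\|=1$. By (10) and $r_t\perp f_t$, the RMP iteration with this atom produces $f_t$, with rescaling factor $s_t$.

Expanding (10), we get
$$\varphi_t=-A_tf+B_th_{t-1}-\frac{D_t}{P_{t-1}}v_{t-1}-\frac{(1-\sigma_t)E_tp_t}{\theta_t}e_t,\tag{11}$$
where
$$A_t=\frac{\sigma_t}{\theta_t}=c+O(1/t),\qquad B_t=\frac{d_t+\sigma_tE_t}{\theta_t}=\frac{1+\beta}{bt}+O(t^{-2}),$$
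$$D_t=\frac{(1-\sigma_t)(d_t-s_t\theta_t^2)}{\theta_t}=\frac{\beta c}t+O(t^{-2}).$$
The two middle terms in (11) have norm $O(t^{-1/2})$. Since $1/(bT)=(1+c^2)bE$, property (iii) follows with $B_t'=B_tQ_{t-1}-D_t/P_{t-1}$.

*The greedy choice.* Fix $u\ge T$. If $T<t\le u$, then (9) and (10) give
$$\langle r_u,\varphi_t\rangle=E_uP_{t-1}\alpha_t/\theta_t=(bc^2+o(1))E_u.$$
This has modulus smaller than $bE_u<\theta_{u+1}$.

If $t>u$, then (9) and (11) give
$$\Gamma(t):=\langle r_u,\varphi_t\rangle=-A_tE_u+B_t\big(1+P_uQ(u,t-1)\big)-D_t\frac{P_u}{P_{t-1}}.$$
As $B_t>D_t>0$ and $P_u\le P_{t-1}$, we have $\Gamma(t)>-cE_u>-\theta_{u+1}$.

The quantities $A_t,B_t,D_t$ are analytic functions of $1/t$ near zero, so we may take differences of their expansions. Using (7), we obtain
$$t^2\big(\Gamma(t+1)-\Gamma(t)\big)=\frac{1+\beta}b\Big(-1-P_uQ(u,t-1)+2\beta bc\frac{P_u}{P_{t-1}}\Big)+O(1/T).$$
This is negative, since $2\beta bc=2c^2/(1+c^2)<1$. Therefore, $\Gamma(t)<\Gamma(u+1)=\theta_{u+1}$ for $t>u+1$, which proves (i). $\square$

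**Proof of Theorem 3:** Let $f,w,w'$ be an orthonormal basis of $H_0$, and take $b=c=1/X$. For small $E>0$, put
$$\psi_\pm=bf\pm\sqrt{1-b^2}\,w',\qquad\varphi_*=\sqrt{1-E}\,f+\sqrt E\,w.$$
Apply Lemma 4 to $r=f-\sqrt{1-E}\,\varphi_*$. The dictionary consists of $\psi_\pm$, $\varphi_*$, and the vectors $\varphi_t$, and $H$ is their closed span. The signal is given by $f=\frac X2(\psi_++\psi_-)$.

The correlation of $\varphi_*$ with $f$ tends to one as $E\to0$. All other atoms have correlation of modulus $b+o(1)$. Thus, the first iteration selects $\varphi_*$ and leaves the residual $r$. By (ii),
$$\langle r_t,\psi_\pm\rangle=bE_t,\qquad|\langle r_t,\varphi_*\rangle|\le(b^2+o(1))E_t.$$
By (i), the following iterations select $\varphi_{T+1},\varphi_{T+2},\dots$ without ties.

After $m$ iterations, the product of the rescaling factors is $P_{T+m-1}$, and the coefficient of $\varphi_*$ is $\sqrt{1-E}\,P_{T+m-1}$. Since $\beta=\gamma$, the lower bounds follow. Also,
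$$X\ge\|f\|_{\mathcal A_1}\ge E_t/\theta_{t+1}\longrightarrow X.$$

For the last assertion, replace $\psi_\pm$ by orthonormal vectors $\psi_1,\dots,\psi_k$, orthogonal to $w$, with sum $\sqrt kf$, and enlarge $H_0$ to contain them. Their correlations with the residuals are the same as those of $\psi_\pm$. $\square$

We remark that, for a fixed finite dictionary, the residual decays geometrically. By (2), the coefficients then converge. However, discarding atoms that have not been selected does not change the first $m$ iterations. Thus, for each $m$, the lower bound of Theorem 3 holds for a matrix with $m+2$ columns, with the same constant $c_0$.

## 5. Divergence under the Restricted Isometry Property

The preceding dictionary may contain strongly correlated atoms. We now show that divergence also occurs under the conditions that guarantee exact recovery by basis pursuit and the OMP.

**Theorem 4.** *Let $0<\delta<1$ and let $L$ be a positive integer. There are an integer $k$, a countable dictionary with RIP parameters $(Lk,\delta)$, a $k$-sparse signal $x$, and $c_0>0$ such that the RMP applied to $f=\Phi x$, with ties resolved by the smallest index, satisfies*
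$$\|x_m\|_\infty\ge c_0\,m^{\delta/(1500\sqrt L)}\qquad(m\ge1).$$
*In particular, $\|f-\Phi x_m\|\to0$ and $\|x-x_m\|_2\to\infty$.*

We first spread the residual over many atoms by using the PGA. Let $G$ be the Gram matrix of a finite family of independent unit vectors. If the residual has coefficient vector $y$, its correlations form the vector $Gy$. To *visit* an atom $\nu$ means to subtract $(Gy)(\nu)$ from $y(\nu)$. This is a PGA step, and it is an orthogonal projection for the inner product defined by $G$.

Fix a set $\Omega$ of atoms. A *stage* is a set of mutually orthogonal atoms, each of which is visited once. The outcome does not depend on their order. A *program* consists of an initial vector and a finite list of stages satisfying the following condition. At every moment, whatever the order of visits, each unvisited atom $\nu$ of the current stage satisfies
$$|(Gy)(\nu)|>|(Gy)(\nu')|\quad\text{for all }\nu'\text{ outside the stage},\qquad |(Gy)(\nu)|>\frac{4|\langle Gy,\mathbf 1_\Omega\rangle|}{\#\Omega}.\tag{12}$$

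**Lemma 5.** *For every $\delta\in(0,1)$ and $R\ge1$, there are $G$ and $\Omega$ with*
$$\|G-I\|\le\delta/10,\qquad\|G\mathbf 1_\Omega\|_\infty=1,\qquad\langle G\mathbf 1_\Omega,\mathbf 1_\Omega\rangle=\#\Omega,$$
*and a program leading from a $k_0$-sparse vector to $\eta\mathbf 1_\Omega$, where $\eta>0$, $k_0\ge10^6$, and $\#\Omega\ge Rk_0$.*

**Proof.** *Visiting one atom outside the support.* Let $n$ be large and $\zeta=n^{-1/2}$. Choose $1-\zeta/2>\tau_1>\dots>\tau_n>1-\zeta$, and let $\tau_0=1/4$. Use the indices $*$, $i$, and $i'$, where $0\le i\le n$. Put
$$y(*)=0,\qquad y(i)=\tau_i,\qquad y(i')=\tau_i/2.$$
Let the Gram matrix be $I+M^0$. Up to symmetry, the nonzero entries of $M^0$ are
$$M^0(*,i)=\frac{1-\zeta}{n\tau_i},\qquad M^0(i,i')=\frac{2M^0(*,i)}{\tau_i}\qquad(i\ge1),$$
$$M^0(*,0)=4\zeta,\qquad M^0(0,0')=32\zeta^2.$$
For large $n$, we have $\|M^0\|\le\delta/20$, and its absolute row sums are at most 2.

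Direct substitution shows that the visits
$$*,\ 1,\dots,n,\ *,\ 1',\dots,n',\ 0,\ 0',\ *$$
have correlations
$$1,\ \tau_1,\dots,\tau_n,\ -(1-\zeta),\ \tfrac{\tau_1}2,\dots,\tfrac{\tau_n}2,\ \tfrac14,\ \tfrac18,\ -\zeta$$
and end at zero.

Each visit is the unique greedy choice. Indeed, the correlations of $i,i'$ differ from their current coefficients by $O(\|y\|_\infty/n)$ for $i\ge1$, and by $O(\zeta\|y\|_\infty)$ for $i=0$. The correlation of $*$ lies in $[\zeta-1,0]$ between its first two visits, and in $[-\zeta,0]$ afterwards. The displayed moduli strictly decrease. Hence, there is $\kappa<1$ such that, just before and just after a visit with correlation $\theta$, all other correlations have modulus at most $\kappa|\theta|$.

Take a direct sum of copies, with initial vectors of rapidly decreasing sizes. This preserves $\kappa$ and the bounds on $M^0$. Denote the new index set by $U$, the initial vector by $y^0$, and its support by $S$. We have $\#U/\#S=(2n+3)/(2n+2)$, and $\#S$ can be arbitrarily large.

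*Several programs on one matrix.* For an integer $J$, put
$$\Omega_j=U^j\times S^{J-j}\times\{\pm1\}^J,\qquad\Omega=\Omega_J.$$
Let $\chi_j$ be the $j$th coordinate function on $\{\pm1\}^J$. For $Z\in\{S,U\}$, let $W_Z$ be the $U\times U$ matrix whose entries are $1/(\#Z-1)$ at pairs of distinct elements of $Z$, and zero elsewhere. Define
$$M_j=W_U^{\otimes(j-1)}\otimes M^0\otimes W_S^{\otimes(J-j)}\otimes2^{-J}\chi_j\chi_j^{\mathsf T},\qquad G=I+\sum_{j=1}^JM_j.$$
The $\chi_j$ are orthogonal to each other and to the constants. Therefore, $\|G-I\|\le\delta/20$ and $G\mathbf 1_\Omega=\mathbf 1_\Omega$.

The map $\mathcal L_jy=\mathbf 1_U^{\otimes(j-1)}\otimes y\otimes\mathbf 1_S^{\otimes(J-j)}\otimes\chi_j$ satisfies $G\mathcal L_j=\mathcal L_j(I+M^0)$. Replace each visit to $i\in U$ by the stage $\{\omega\in\Omega_j:\omega_j=i\}$. Its atoms are orthogonal, because $M^0$, $W_U$, and $W_S$ have zero diagonals.

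Consider such a stage, with correlation $\theta$ in the original run, and an atom outside it. The contribution of $I+M_j$ to the correlation of this atom moves monotonically between its initial and final values. Its modulus is thus at most $\kappa|\theta|$. Each other $M_l$ contributes at most $2|\theta|/(\#S-1)$ in modulus. The mean correlation over $\Omega$ has modulus at most $|\theta|/\#U$. Hence, (12) holds when $\#S$ is large in terms of $J$ and $\kappa$.

For each $j$, we have obtained a program that starts from a vector supported on $\Omega_{j-1}$, visits all of $\Omega_j$, and ends at zero.

*Joining programs.* Suppose that one program ends at zero and visits the set $\Lambda$, and that a second starts from a vector $y'$ supported in $\Lambda$. The first acts on $\mathbb R^\Lambda$ by a product $\Pi$ of orthogonal projections. A vector fixed by $\Pi$ is fixed by each of these projections, and so is zero. Thus, there is $u\in\mathbb R^\Lambda$ with $(\Pi-I)u=y'$.

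Choose $\lambda>0$ smaller than the modulus of every step in the first program. Add two atoms $o,o'$ with initial coefficients $\lambda,\lambda/2$. Their only nonzero off-diagonal Gram entries are
$$G(o,\nu)=\eta(Gu)(\nu)/\lambda\quad\text{for old }\nu,\qquad G(o,o')=-2\eta^2\langle Gu,y'\rangle/\lambda^2.$$
The old atoms now have correlations $G(y+\eta u)$. Hence, the first list of stages leaves the coefficients $\eta(\Pi-I)u=\eta y'$ on them. Visits to $o$ and $o'$ then have correlations exactly $\lambda$ and $\lambda/2$, and remove these two coefficients. The second program follows at scale $\eta$, while the new atoms have correlations $O(\eta^2)$.

For small $\eta>0$, all the strict inequalities (12) persist, including those of the programs not yet used. The change in $G$ is arbitrarily small.

Join the $J$ programs successively, and then join the empty program starting at $\mathbf 1_\Omega$. The initial vector has $k_0=\#\Omega_0+2J$ nonzero entries, and $\#\Omega/k_0\ge\frac13(\#U/\#S)^J$. Taking first $J$ and then $\#S$ large proves the lemma. $\square$

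**Proof of Theorem 4:** Apply Lemma 5 with $R=C_1L/\delta^2$, where $C_1$ is a large absolute constant. Scale the program so that its initial residual $f^0$ has norm one. Add orthonormal atoms $\psi_1,\dots,\psi_{k_0}$, orthogonal to the others, and put
$$f=\sqrt{(1-\varepsilon^2)/k_0}\,\sum_{i=1}^{k_0}\psi_i+\varepsilon f^0.$$
Then $\|f\|=1$ and $f=\Phi x$, where $x$ is $k$-sparse with $k=2k_0$. Below, $o(1)$ refers to $\varepsilon\to0$, with the preceding choices fixed. In particular, $X:=\|x\|_1=\sqrt{k_0}+o(1)$. Atoms are indexed in the order in which they are added.

*The first phase.* The first $k_0$ iterations select the $\psi_i$ and leave the residual $\varepsilon f^0$. In general,
$$\|f_t-\widehat f_t\|=|\theta_t|\,|\langle\varphi_{i_t},f\rangle-\theta_t|/\|\widehat f_t\|.$$
This is $O(\varepsilon^2)$ when an atom of the program is selected. By the strict inequalities (12), the RMP follows the stages of the program for small $\varepsilon$. It reaches the residual
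$$r=\varepsilon\eta\Phi\mathbf 1_\Omega+O(\varepsilon^2).$$

Put $E=\|r\|^2$, $h=r/E$, and $\vartheta=2\varepsilon\eta$. For an earlier residual $\tilde r$, let $\theta(\tilde r)$ be the modulus of its selected correlation. Lemma 5 and the second inequality in (12) give
$$|\langle r,\varphi\rangle|\le0.99\vartheta,\qquad|\langle f,\varphi\rangle|\le k_0^{-1/2},\qquad\vartheta|\langle h,\tilde r\rangle|\le0.8\,\theta(\tilde r)\tag{13}$$
for all existing atoms $\varphi$ and all earlier residuals $\tilde r$. For the first $k_0$ residuals, the left side of the last inequality is $O(\varepsilon)$. Also,
$$\mu:=\vartheta^2/(2E)\le3/\#\Omega.$$

*The second phase.* We reduce $\vartheta/E$ while preserving (13). For the PGA, the possibility of convergence slower than $m^{-1/2}$ is due to Livshitz and Temlyakov [12]. We need a construction of this kind in which all rescaling factors equal one.

Suppose that $\vartheta/E\ge100k_0^{-1/2}$. Put $z_j=(1-\mu)^j$ and $\theta_j=\vartheta z_{j-1}$, and let $n$ be the largest index with $z_n\ge3/4$. Write $g=(f-r)/(1-E)$ and $w_j=\vartheta-\theta_j$. In a new orthogonal space with orthonormal basis $\xi_1,\dots,\xi_n$, put
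$$Z=-\mu I-\mu\mathbf 1\mathbf 1^{\mathsf T}-\frac{ww^{\mathsf T}}{1-E}.$$
Since $\mu n\le\log(4/3)$, we have $\|Z\|<1/2$. Add the atoms
$$\phi_j=\vartheta h-w_jg+(I+Z)^{1/2}\xi_j\qquad(1\le j\le n).$$
They have norm one and pairwise inner products $\mu$. Moreover, $\langle r,\phi_j\rangle=\vartheta$ and $\langle f,\phi_j\rangle=\theta_j$. The entries of $Z$ are $O(\mu)$, and $\|((I+Z)^{1/2}-I)\xi_j\|\le\|Z\xi_j\|$. Thus, with an absolute constant $C_2$,
$$\|\phi_j-\xi_j\|\le C_2\sqrt\mu.\tag{14}$$

For an earlier residual, $\langle f,\tilde r\rangle\le X\theta(\tilde r)$. Together with (13), this gives
$$\vartheta|\langle g,\tilde r\rangle|\le2(\vartheta X+E)\theta(\tilde r)=o(1)\theta(\tilde r).\tag{15}$$
So the new atoms do not affect earlier choices.

Let $r^{(j)}=r-\sum_{i\le j}\theta_i\phi_i$. Its correlation with $\phi_l$ is $\vartheta z_j$ for $l>j$, and lies in $[-\vartheta/4,0]$ for $l\le j$. Its projection onto the old space is
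$$(2z_j-1)r+\rho_jg,\qquad 0\le\rho_j=\sum_{i\le j}\theta_iw_i\le E/8.\tag{16}$$
By (13), its correlations with old atoms have modulus at most
$$\big(0.99(2z_j-1)+1/300\big)\vartheta<\vartheta z_j.\tag{17}$$
Hence, the RMP selects $\phi_1,\dots,\phi_n$ in this order. Each rescaling factor is one, since $\langle f-r^{(j-1)},\phi_j\rangle=0$.

Take $r'=r^{(n)}$ and $\vartheta'=0.52\vartheta$. Then
$$E'=\|r'\|^2=E-\sum_j\theta_j^2=(9/16+O(\mu))E.$$
Thus, $\mu$ decreases, and $\vartheta/E$ is multiplied by a number in $[0.9,0.93]$.

We check (13) for the new data. The first inequality follows from (17) and the bound $\vartheta/4$. The second follows from $\theta_j=o(1)$. For residuals preceding $r$, (15) and (16) give the third with $0.4$ in place of $0.8$. For the residuals $r^{(j)}$, $j<n$, we have
$$\langle r',r^{(j)}\rangle=E'+\sum_{i>j}\theta_i\langle r',\phi_i\rangle\in[E'-E/8,E'],$$
and $\vartheta'<0.8\,\theta_{j+1}$. This proves (13).

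The terms $o(1)$ are uniform under repetition, because $\vartheta$ and $E$ decrease. Initially, $\vartheta/E\to\infty$ as $\varepsilon\to0$. After finitely many repetitions, we therefore have (13) and
$$b:=\vartheta/E\in[90k_0^{-1/2},100k_0^{-1/2}].$$

*The third phase.* Apply Lemma 4 with this $b$ and with $c=\delta/(10\sqrt{Lk})$, taking $H_0$ to be the span of the existing atoms. This is possible since $E=o(1)$ and $(b,c)$ stays in a fixed compact set. We have
$$bc\le10^{-4},\qquad\frac{\delta}{1500\sqrt L}\le\beta\le10^{-3}.$$

By (ii) and (13), old atoms have correlations of modulus less than $b\|r_t\|^2$ with the new residuals. For an earlier residual, (13) gives $\vartheta|\langle v,\tilde r\rangle|\le(0.8+o(1))\theta(\tilde r)$. By (iii),
$$|\langle\varphi_t,\tilde r\rangle|\le(cX+0.81)\theta(\tilde r)<\theta(\tilde r).$$
Thus, the earlier choices are unchanged, and the RMP continues as in Lemma 4. The atom $\psi_1$ is selected only once. Its coefficient therefore grows like a positive constant times $m^\beta$.

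*The RIP.* Replace each second-phase atom $\phi_j$ by its vector $\xi_j$, and each third-phase atom $\varphi_t$ by $-e_t$. The resulting system has Gram matrix within $\delta/10$ of the identity. By (14), property (iii), and the choice of $C_1$, each replacement moves an atom by at most $\delta/(5\sqrt{Lk})$. Hence, any $Lk$ atoms of our dictionary form a matrix with singular values in $[1-0.3\delta,1+0.3\delta]$. This gives the RIP with parameters $(Lk,\delta)$.

Finally, we take $H$ to be the closed span of all the atoms. The residual tends to zero by Theorem 1. $\square$

As in Section 4, any finite part of this run is realized by a finite matrix with the same RIP parameters. Theorem 4 is consistent with the signal error bound in [4], which applies when only $k$ distinct atoms have been selected. It shows that some restriction on the stopping time is essential for such a bound.

## 6. Conclusions

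We determined the worst-case growth of the RMP output over all normalized dictionaries. For targets with $\|f\|_{\mathcal A_1}\le X\|f\|$, $X>1$, its order is exactly $m^{X^2/(1+X^2)}$, and this order can occur in a single coefficient. The exponent exceeds $1/2$, whereas the corresponding exponent for the PGA is at most $1/3$. Thus, rescaling improves the worst-case residual but worsens the worst-case coefficients.

We also constructed examples of polynomial divergence under the RIP of order $Lk$, for arbitrary $L$ and $\delta$ and a suitable large $k$. We do not claim that the exponent in Theorem 4, or the lower bound $m^{-\gamma}$ in Theorem 2, is optimal. Our examples are deterministic, and they do not describe typical behavior for random measurements.
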